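# A Short Proof and a Correction of the Generalization Bounds for Two-stage Recommender Systems with Tree Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based retrievers let a recommender search a large catalog while scoring only a small part of it. Zhang, Liu, Lian and Chen state that the margin class of such a retriever has Rademacher complexity $O(N/\sqrt m)$, for $N$ items and $m$ samples, in every dimension. The statement has two readings. If the candidate sets in the margin are fixed, we prove it for linear scores in a few lines, with a smaller constant. The argument extends to neural scores, with an explicit additional term, and to the ranker. If the candidate sets come from the model's own beam search, as the original definitions prescribe, we show that the statement is false. For that case we recover the bounds with a modified margin, and we prove the unmodified linear bound when the dimension is small compared with the catalog.

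## 1 Introduction

Large recommender systems usually answer a request in two steps. A retriever proposes a short list of items, and a ranker chooses among them [5]. A common retriever places the items at the leaves of a tree and descends it by beam search [18].

The main result of [16], stated there as Theorems 4.5–4.7 for three score models, controls the generalization of this retriever. For a $B$-ary tree with $N$ leaves, it asserts that the class of margins satisfies

$$
\hat{\mathcal R}_m(\mathcal G_{\mathcal F})\le \frac{4B_{\rm model}\,\mathcal T}{\sqrt m},\qquad \mathcal T=\frac{BN}{\sqrt{B^2-1}},\tag{1}
$$

where $B_{\rm model}$ does not depend on the dimension. The proof groups the samples by the pair of nodes attaining the margin, estimates each group, and counts the pairs. The groups depend on the model over which the supremum is taken, but the estimates treat them as fixed (see [16, eq. (15)] and the display before it).

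We avoid the grouping. With fixed candidate sets, the margin is a 2-Lipschitz function of the node scores in the maximum norm. Its complexity is therefore at most twice the sum of the complexities of the nodes, and there are fewer than $2N$ nodes. For linear scores this is the whole proof.

Our contributions, and their limits, are as follows.

- **Fixed candidate sets.** We prove (1) in full for linear scores. For the two neural models we constrain the row sums of the weight matrices, as the proofs in [16] do. We obtain (1) for all odd activations, and for all activations when $N\ge64(L+2)^2$, where $L$ is the number of layers. In the remaining cases our bounds may exceed (1).
- **Adaptive candidate sets.** Under this reading, which is the literal one, (1) cannot be proved: we give a counterexample for all three models. The bounds above do hold for actual beam search if the margin is replaced by a distance to failure. For linear scores in dimension $d$, we also prove (1) unchanged when $N$ exceeds a constant multiple of $d\log(mN)$.
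- **Ranker.** The same argument proves the ranker bound [16, Theorem 4.8] and removes its factor $K+1$, where $K$ is the beam size.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Two-stage Recommender Systems

[5] describe an industrial two-stage system, and [18] combine a tree index with deep score models. [19] study Bayes optimality and calibration under beam search. [9] train a tree retriever with a layer-wise softmax loss and analyze its generalization. [4] train generative recommenders on the worst gap between the target path and the beam threshold, a quantity close to the margin considered here. We know of no proof of (1) other than the argument in [16], and of no earlier counterexample.

### 2.2 Theoretical Work

The grouping argument of [16] is adapted from [1]. The work closest to our proof is the vector contraction inequality of [10], which extends an argument of [12]. Lemma A.1 is that argument, and the reduction to one class per coordinate also appears in [10]. In the maximum norm, the Khintchine inequality used there can be replaced by a one-line observation. [6] obtain a square-root dependence on the number of coordinates, at the price of covering numbers, logarithmic factors and unspecified constants.

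For networks we use layer peeling [2]. Paying for the choice of signs by concentration is an idea of [8], of which we use a cruder additive form. The bound for unions of classes follows [11].

Our distance margin follows the idea of the all-layer margin [15]. Related discontinuities arise in top-$k$ mixtures of experts. There, [17, 14] count routing patterns, as we do in Theorem 7, and [7] show that Lipschitz dependence on the parameters is not enough.

## 3 Preliminaries

### 3.1 Notation

We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean norm. The items $\mathcal Y$ are the $N$ leaves of a tree in which every internal node has $B\ge2$ children. Let $V$ be the set of non-root nodes and $M=|V|$. Then

$$
M=\frac{B(N-1)}{B-1}<2N<2\mathcal T,\qquad M\le\sqrt{\tfrac{B+1}{B-1}}\;\mathcal T\le\sqrt3\,\mathcal T.\tag{2}
$$

The set $\mathfrak P(y)\subset V$ is the path to the leaf $y$. We include $y$ itself, so that the last step of the search is tested. Our complexity bounds and counterexample are unchanged if $y$ is left out, as in the displayed definition of [16].

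All variables $\epsilon_i,\epsilon_{iv}$ are independent uniform signs. For a bounded set $H\subset\mathbb R^n$, put $R(H)=\mathbb E\sup_{h\in H}\langle\epsilon,h\rangle$. A vector $b$ is an *envelope* of $H$ if $|h_p|\le b_p$ for all $h\in H$ and $p\in[n]$. Suprema are assumed measurable.

### 3.2 Background

#### 3.2.1 Tree Structure Retriever Model

A model $f\in\mathcal F$ gives a score $f(x,v)$ to each user $x$ and node $v$. Beam search of size $K<N$ starts at the root. At each step the candidates are the children of the retained nodes, with a leaf counting as its own child. The $K$ best candidates are retained, or all of them if there are fewer. Ties are broken in a fixed order, and $\mathcal B(x)$ denotes the final set of leaves.

The margin of [16] is

$$
g_f(x,y)=\min_{v\in\mathfrak P(y)}\Big(f(x,v)-\max\nolimits_K\{f(x,v'):v'\in\mathcal B(v,x)\}\Big).\tag{3}
$$

Here $\max_K$ is the $K$-th largest entry, or the smallest entry of a list shorter than $K$. The candidate sets $\mathcal B(v,x)$ are **adaptive** if they are those met at the depth of $v$ by the search run with $f$. They are **fixed** if they are any nonempty sets that do not depend on $f$. Examples are the candidates of a reference model, or whole levels of the tree, where a level includes all shallower leaves.

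#### 3.2.2 Ranker Model

The ranker returns the item of $\mathcal B(x)$ to which it gives the highest score. When analyzing it, we hold the retriever fixed, independently of the ranker's sample.

#### 3.2.3 Generalization Error

The sample $(x_i,y_i)_{i\in[m]}$ is drawn i.i.d. from $\mathcal D$. For any choice of margin, let $\mathcal G_{\mathcal F}=\{g_f:f\in\mathcal F\}$ and

$$
\hat{\mathcal R}_m(\mathcal G_{\mathcal F})=\frac1m\,\mathbb E_\epsilon\sup_{f\in\mathcal F}\sum_i\epsilon_ig_f(x_i,y_i).
$$

We use three textbook facts [3, 13].

- *Symmetrization.* For a bounded class $\mathcal L$, we have $\mathbb E\sup_{\ell\in\mathcal L}\big(\mathbb E\ell-\frac1m\sum_i\ell(x_i,y_i)\big)\le2\,\mathbb E\hat{\mathcal R}_m(\mathcal L)$.
- *Bounded differences.* Let $Z$ be a function of independent variables that moves by at most $c_i$ when the $i$-th is changed. Then $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2\|c\|^2/8}$ for all $t$. In particular, $\operatorname{Var}Z\le\|c\|^2/4$ and $\mathbb P(Z-\mathbb EZ>s)\le e^{-2s^2/\|c\|^2}$ for $s>0$.
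- *Jensen's inequality.* For fixed vectors $z_i$,

$$
\mathbb E\Big\|\sum_i\epsilon_iz_i\Big\|\le\Big(\sum_i\|z_i\|^2\Big)^{1/2}.\tag{4}
$$

## 4 Theory Results

### 4.1 Retriever

Call a margin **sound** if $g_f(x,y)\le0$ whenever the search run with $f$ misses $y$. Call it **stable** if $g_f(x,y)=\varphi_{x,y}(f(x,\cdot))$ for functions $\varphi_{x,y}:\mathbb R^V\to\mathbb R$ that do not depend on $f$ and satisfy

$$
|\varphi_{x,y}(s)-\varphi_{x,y}(t)|\le2\|s-t\|_\infty .
$$

Let $E_y\subset\mathbb R^V$ be the set of score vectors on which beam search misses $y$. It is nonempty because $K<N$: give the path of $y$ the lowest scores. Define the *distance margin*

$$
\gamma_f(x,y)=2\inf_{t\in E_y}\|f(x,\cdot)-t\|_\infty .
$$

**Proposition 1.** *The margin (3) is stable when its candidate sets are fixed. It is sound when they are adaptive or are whole levels. The distance margin is sound and stable, and is the largest margin with both properties.*

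**Theorem 2.** *Let the margin be sound, and let $\mathcal A$ be $c_{\mathcal A}$-Lipschitz with $\mathcal A(t)\ge\mathbb I(t\le0)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\mathbb P\big(y\notin\mathcal B(x)\big)\le\mathbb P(g_f\le0)\le\frac1m\sum_i\mathcal A\big(g_f(x_i,y_i)\big)+2c_{\mathcal A}\hat{\mathcal R}_m(\mathcal G_{\mathcal F})+\sqrt{\frac{2\log(1/\delta)}m}.
$$

*The second inequality does not require soundness.*

This implies [16, Theorem 4.4], since any upper bound on $\mathcal A$ is at least 1. It remains to bound the complexity term.

#### 4.1.1 Effect of Model Architectures

In all three models, node $v$ has a learnable vector $w_v\in\mathbb R^d$ with $\|w_v\|\le B_0$.

**Linear Model.** Let $f(x,v)=\langle x,w_v\rangle$ and $\|x_i\|\le B_x$. The constant in (1) is $B_{\rm lin}=B_0B_x$.

**Theorem 3.** *For every stable margin,*

$$
\hat{\mathcal R}_m(\mathcal G_{\mathcal F_{\rm lin}})\le\frac{2MB_0B_x}{\sqrt m}\le\frac{4B_0B_x\mathcal T}{\sqrt m}.
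$$

**MLP.** Let $f(x,v)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1(x;w_v)))$ and $\|x_i\|\le B_x$. The activation acts entrywise, is $c_\sigma$-Lipschitz, and has $\sigma(0)=0$. Every row of every $W_k$ has $\ell_1$ norm at most $B_1$. The notation section of [16] defines its matrix norm by column sums, but its proofs use row sums. With column sums, (1) fails even for fixed candidate sets (Appendix A.6).

Put $\Lambda=c_\sigma^{L-1}B_1^L$, so that the constant in (1) is $B_{\rm mlp}=2\Lambda(B_0+B_x)$. Let $\tau=0$ if $\sigma$ is odd and $\tau=\sqrt2$ otherwise.

**Theorem 4.** *For every stable margin,*

$$
\hat{\mathcal R}_m(\mathcal G_{\mathcal F_{\rm mlp}})\le\frac{2\Lambda(B_0+B_x)}{\sqrt m}\Big(M+\tau(L-1)\sqrt M\Big).
$$

*Hence (1) holds if $\sigma$ is odd or $N\ge(L-1)^2$.*

**Target Attention.** A user is now a sequence $a_1,\dots,a_T\in\mathbb R^d$ with $\|a_k\|\le B_a$. For a fixed partition $\mathcal C_1,\dots,\mathcal C_{N'}$ of $[T]$, set

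$$
\alpha_k=\sigma\Big(W^{(2)}\sigma\big(W^{(1)}(a_k;\,a_k\odot w_v;\,w_v)\big)\Big)\in\mathbb R,\qquad z_r=\sum_{k\in\mathcal C_r}\alpha_ka_k .
$$

The rows of $W^{(1)}$ and $W^{(2)}$ have $\ell_1$ norm at most $B_2$. The score is an MLP as above, applied to $(z_1;\dots;z_{N'};w_v)$. With $B_w=c_\sigma^2B_2^2B_a(B_a+B_aB_0+B_0)$, the constant in (1) is $B_{\rm ta}=\Lambda(B_wT+B_0)$.

**Theorem 5.** *For every stable margin,*

$$
\hat{\mathcal R}_m(\mathcal G_{\mathcal F_{\rm ta}})\le\frac{2\Lambda(B_wT+B_0)}{\sqrt m}\Big(M+\big(1+\tau(L+1)\big)\sqrt M\Big).
$$

*Hence (1) holds if $\sigma$ is odd or $N\ge64(L+2)^2$.*

#### 4.1.2 Effect of Adaptive Candidate Sets

With adaptive candidate sets, (3) need not be stable. An arbitrarily small change in one score can admit a different subtree, whose nodes then push the target out of the beam. A model of bounded norm can use this to memorize the sample.

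**Theorem 6.** *Take $B=3$, $N=27$, $K=2$, the ReLU activation, and all norm bounds equal to 3. Take $L=2$ for the MLP and $L=T=1$ for target attention. For every $m$, in dimension $d=2m+1$, the adaptive margin (3) of each of the three models has the following properties.*

1. *Some sample of size $m$ has $\hat{\mathcal R}_m(\mathcal G_{\mathcal F})\ge1$.*
2. *For some distribution, every sample of size $m$ admits an $f\in\mathcal F$ with margin 1 on all sample points and retrieval error at least $1/2$.*

The right side of (1) tends to zero as $m$ grows, so the first property refutes (1). The second, with $\mathcal A(t)=\min(1,\max(0,1-t))$, refutes the uniform error bound derived from it.

Some restriction is therefore necessary. For linear scores, a bound on the dimension suffices.

**Theorem 7.** *For the adaptive margin (3),*

$$
\hat{\mathcal R}_m(\mathcal G_{\mathcal F_{\rm lin}})\le6B_0B_x\sqrt{\frac{Nd\log(mM^4)}m}.
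$$

*Hence (1) holds for linear scores if $N\ge\frac94\,d\log(mM^4)$.*

#### 4.1.3 Insights from Generalization Bound

Applied to the distance margin or the whole-level margin, Theorems 2–5 give dimension-free guarantees for actual beam search. The tree enters the complexity term only through its number of nodes. This number decreases from about $2N$ to $N$ as $B$ grows, so the observation of [16] that wider trees have smaller upper bounds survives.

The side conditions are mild at practical sizes. The smaller catalog in the experiments of [16] has $N=7129$ and $d=24$. At these sizes, the conditions of Theorems 4 and 5 hold for $L\le8$, and that of Theorem 7 holds for $m\le10^7$.

### 4.2 Ranker

Let $\mathcal F$ now be a class of ranker scores, and put

$$
\rho_f(x,y)=f(x,y)-\max_{j\in\mathcal B(x)}f(x,j),\qquad \Pi_1(\mathcal F)=\{f(\cdot,y):f\in\mathcal F,\ y\in\mathcal Y\}.
$$

Let $\mathcal D'$ be $\mathcal D$ conditioned on $y\in\mathcal B(x)$, and let $P',P$ be their densities. The ranking error is $\tilde P^{\rm err}_{\rm rank}=\mathbb P_{\mathcal D'}(\rho_f<0)$.

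**Theorem 8.** *Let $\Phi$ be $c_\Phi$-Lipschitz with $\Phi(t)\ge\mathbb I(t\le0)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\tilde P^{\rm err}_{\rm rank}\le\mathbb E_{\mathcal D}\Big|1-\frac{P'}P\Big|+\frac1m\sum_i\Phi\big(\rho_f(x_i,y_i)\big)+4c_\Phi N\,\hat{\mathcal R}_m(\Pi_1(\mathcal F))+\sqrt{\frac{2\log(1/\delta)}m}.
$$

This implies [16, Theorem 4.8], which has $N(K+1)$ in place of $N$.

## 5 Conclusion

One contraction step and a count of nodes replace the pairwise decomposition of [16]. This proves the linear bound for fixed candidate sets and the ranker bound, both in stronger form. With adaptive candidate sets the dimension-free statement is false, and we have repaired it by changing the margin or, for linear scores, by restricting the dimension. We have not determined whether the depth conditions in Theorems 4 and 5 can be removed for activations that are not odd.

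## A Proof of Results

**Lemma A.1** (after [12, 10]). *Let $H\subset\mathbb R^{[m]\times V}$ be bounded, and write $h_i\in\mathbb R^V$ for the rows of $h\in H$. If each $\varphi_i:\mathbb R^V\to\mathbb R$ is $\lambda$-Lipschitz for $\|\cdot\|_\infty$, then*

$$
\mathbb E\sup_{h\in H}\sum_i\epsilon_i\varphi_i(h_i)\le\lambda R(H).
$$

*Proof.* By scaling, take $\lambda=1$. Let $\xi$ be uniform on $\{\pm1\}^V$. Since $a_v=\mathbb E[\xi_v\langle\xi,a\rangle]$, every $a\in\mathbb R^V$ satisfies $\|a\|_\infty\le\mathbb E|\langle\xi,a\rangle|$. So for any bounded $U:H\to\mathbb R$,

$$
\begin{aligned}
2\,\mathbb E\sup_h\big[U(h)+\epsilon_i\varphi_i(h_i)\big]
&=\sup_{h,h'}\big[U(h)+U(h')+\varphi_i(h_i)-\varphi_i(h_i')\big]\\
&\le\mathbb E\sup_{h,h'}\big[U(h)+U(h')+|\langle\xi,h_i-h_i'\rangle|\big]\\
&=2\,\mathbb E\sup_h\big[U(h)+\langle\xi,h_i\rangle\big].
\end{aligned}
$$

In the last step, exchanging $h$ and $h'$ removes the absolute value, and $-\xi$ has the law of $\xi$. Apply this for $i=1,\dots,m$ in turn, conditioning on the other signs and letting $U$ be the sum of the other terms. ∎

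The case $|V|=1$ is the usual scalar contraction inequality. For a stable margin, the lemma gives

$$
m\,\hat{\mathcal R}_m(\mathcal G_{\mathcal F})\le2R(H_{\mathcal F}),\qquad H_{\mathcal F}=\big\{(f(x_i,v))_{i,v}:f\in\mathcal F\big\}.\tag{5}
$$

### A.1 Proof of Proposition 1

An order statistic of a fixed set of coordinates is monotone and commutes with adding a constant to all coordinates. It is therefore 1-Lipschitz for $\|\cdot\|_\infty$. So with fixed candidate sets, (3) is a minimum of 2-Lipschitz functions.

If the search misses $y$, consider the first node of $\mathfrak P(y)$ that it drops. At that step, $K$ other candidates score at least as much. They all belong to the same level, so the corresponding term of (3) is at most zero for both adaptive and whole-level sets. (If leaves have unequal depths, $y$ can be dropped after its own depth. In that case we read $\mathfrak P(y)$ as repeating $y$ at each later step, in line with the rule that a leaf is its own child. No other proof is affected.)

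A distance function is 1-Lipschitz and vanishes on its set, so $\gamma_f$ is stable and sound. Finally, if $\varphi$ is 2-Lipschitz and nonpositive on $E_y$, then $\varphi(s)\le2\|s-t\|_\infty$ for every $t\in E_y$. This proves maximality among margins that are sound for all score vectors. ∎

### A.2 Proof of Theorem 2

Let $\mathcal L$ consist of the functions $\min(1,\mathcal A\circ g_f)$, which take values in $[0,1]$ and dominate $\mathbb I(g_f\le0)$. Put

$$
Z=\sup_{\ell\in\mathcal L}\Big(\mathbb E\ell-\frac1m\sum_i\ell(x_i,y_i)\Big)-2\hat{\mathcal R}_m(\mathcal L).
$$

Symmetrization gives $\mathbb EZ\le0$. Let $r$ be the value of $m\hat{\mathcal R}_m(\mathcal L)$ with the $i$-th summand deleted. Then $r\le m\hat{\mathcal R}_m(\mathcal L)\le r+\frac12$, by Jensen's inequality and by $\epsilon_i\ell\le\max(\epsilon_i,0)$.

Changing one sample point thus moves each of the two terms of $Z$ by at most $1/m$. By bounded differences, $Z\le\sqrt{2\log(1/\delta)/m}$ with probability at least $1-\delta$. Scalar contraction gives $\hat{\mathcal R}_m(\mathcal L)\le c_{\mathcal A}\hat{\mathcal R}_m(\mathcal G_{\mathcal F})$. ∎

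### A.3 Proof of Theorem 3

By (5), (4) and (2),

$$
m\,\hat{\mathcal R}_m(\mathcal G_{\mathcal F_{\rm lin}})\le2\sum_{v\in V}\mathbb E\sup_{\|w_v\|\le B_0}\Big\langle w_v,\sum_i\epsilon_{iv}x_i\Big\rangle\le2MB_0B_x\sqrt m\le4\mathcal TB_0B_x\sqrt m.\qquad∎
$$

### A.4 Proof of Theorem 4

View each coordinate of $(x_i;w_v)$ as a vector indexed by $(i,v)$. Let $H_0$ consist of these vectors and their negatives, over all admissible $(w_v)$. Put $D=B_0+B_x$. The constant vector with entries $D$ is an envelope of $H_0$, and (4) gives

$$
R(H_0)\le\sum_v\mathbb E\Big(\Big\|\sum_i\epsilon_{iv}x_i\Big\|+B_0\Big|\sum_i\epsilon_{iv}\Big|\Big)\le MD\sqrt m .
$$

Lemma B.2 yields $R(H_{\mathcal F})\le\Lambda D\sqrt m\,\big(M+\tau(L-1)\sqrt M\big)$, and (5) gives the first claim. If $\tau=0$ or $N\ge(L-1)^2$, the bracket is at most $4N\le4\mathcal T$, which gives (1). ∎

### A.5 Proof of Theorem 5

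*The attention unit.* Fix a position $k\in[T]$ and a coordinate $j\in[d]$. Let $a_i$ now denote the $k$-th vector of user $i$, with entries $a_{ij}$, and let $\alpha_{iv}$ be its attention weight at node $v$. Put

$$
C=B_a+B_aB_0+B_0,\qquad r_j=\Big(\sum_ia_{ij}^2\Big)^{1/2},\qquad\text{so that}\quad\sum_jr_j^2\le mB_a^2 .
$$

Multiply every unit of the attention network by $a_{ij}$. This exhibits $a_{ij}\alpha_{iv}$ as the output of a network with the same weights, with input $a_{ij}(a_i;a_i\odot w_v;w_v)$, and with activation $t\mapsto a_{ij}\sigma(t/a_{ij})$, taken to be zero if $a_{ij}=0$. This activation is $c_\sigma$-Lipschitz, vanishes at zero, and is odd if $\sigma$ is.

The signed input coordinates have envelope $(C|a_{ij}|)_{i,v}$, of norm $Cr_j\sqrt M$. By (4), their value of $R$ is at most

$$
\sum_v\mathbb E\Big((1+B_0)\Big\|\sum_i\epsilon_{iv}a_{ij}a_i\Big\|+B_0\Big|\sum_i\epsilon_{iv}a_{ij}\Big|\Big)\le MCr_j .
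$$

By Lemma B.2, the vectors $(a_{ij}\alpha_{iv})_{i,v}$ lie in a symmetric set $J_{kj}$ with envelope $(c_\sigma^2B_2^2C|a_{ij}|)_{i,v}$ and

$$
R(J_{kj})\le c_\sigma^2B_2^2Cr_j\big(M+2\tau\sqrt M\big).
$$

The union $J_k=\bigcup_jJ_{kj}$ has entries bounded by $B_w$, and the first bound of Lemma B.1 gives

$$
R(J_k)\le B_w\sqrt m\,\big(M+(1+2\tau)\sqrt M\big).
$$

*The outer network.* Put $D=B_wT+B_0$. Each input coordinate is either a coordinate of $w_v$ or a sum of at most one vector from each $J_k$. The set $H_0$ of signed input coordinates therefore has entries bounded by $D$, and

$$
R(H_0)\le\sum_kR(J_k)+MB_0\sqrt m\le D\sqrt m\,\big(M+(1+2\tau)\sqrt M\big).
$$

Lemma B.2, with $L-1$ activation layers, and (5) give the first claim.

*Comparison with (1).* We need $M+(1+\tau(L+1))\sqrt M\le2\mathcal T$. If $N\ge64(L+2)^2$, then by (2) the left side is at most

$$
\sqrt3\,\mathcal T+2(L+2)\sqrt N\le\big(\sqrt3+\tfrac14\big)\mathcal T<2\mathcal T .
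$$

If $\tau=0$, the left side is $M+\sqrt M\le\frac98M+2$. For $B=2$ this is at most $\frac94N<2\mathcal T$. For $B\ge3$ we have $M\le\frac32(N-1)$, so it is at most $2N<2\mathcal T$. ∎

### A.6 Proof of Theorem 6

Use the complete ternary tree of depth 3. Call the children of the root $a,b,c$, and fix a leaf $y$ below $a$. Put $n=2m$ and $\eta=1/n$. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and let $x_j=e_0+e_j$ for $j\in[n]$. Define

$$
\theta_v=\begin{cases}2&\text{if $v=a$ or $v$ is a proper descendant of $b$},\\ 1&\text{if }v\in\mathfrak P(y)\setminus\{a\},\\ \eta/2&\text{if }v=c,\\ 0&\text{otherwise}.\end{cases}
$$

For $u=\sum_{j=1}^nu_je_j$ with $u_j\in\{0,1\}$, consider the scores

$$
f_u(x_j,v)=\theta_v+\eta\,u_j\,\mathbb I(v=b).
$$

Each model realizes them within the norm bounds, whether matrices are measured by row sums or by column sums.

- *Linear.* Take $w_v=\theta_ve_0+\eta\,\mathbb I(v=b)\,u$.
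- *MLP.* Take $w_v=\theta_ve_0+\mathbb I(v=b)\,e_1$ and $f=\sigma(\langle e_0,w_v\rangle)+\sigma(\langle\eta u-e_0,x\rangle+\langle e_1,w_v\rangle)$.
- *Target attention.* Take $w_v$ as for the MLP, the one-element history $x$, and $\alpha_1=\sigma(\sigma(\langle e_1,w_v\rangle))=\mathbb I(v=b)$. Let $f=\langle\eta u,z_1\rangle+\langle e_0,w_v\rangle$.

If $u_j=0$, the first beam is $\{a,c\}$ and no descendant of $b$ is examined. The three terms of (3) are $2-\eta/2,\ 1,\ 1$.

If $u_j=1$, the first beam is $\{a,b\}$ and descendants of $b$ fill both later beams. The terms are $2-\eta,\ -1,\ -1$, and $y$ is missed. Thus

$$
g_{f_u}(x_j,y)=1-2u_j .
$$

On the sample $(x_j,y)_{j\in[m]}$ the margins realize every sign vector, which proves the first property. For the second, let $\mathcal D$ be uniform on the $2m$ pairs $(x_j,y)$, and set $u_j=0$ exactly when $x_j$ occurs in the sample. ∎

*Column sums.* Take instead the tree with two leaves $y,b$, and put $K=1$, $\theta=0$ and $\eta=1$. The only candidate set is $\{y,b\}$, which is fixed. Both networks above have column sums at most 1, and $g_{f_u}(x_j,y)=-u_j$. Hence $\hat{\mathcal R}_m\ge\frac12$ for every $m$, so (1) fails under a column-sum constraint.

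### A.7 Proof of Theorem 7

For each $i$, compare all $M^2$ differences $\langle w_v-w_{v'},x_i\rangle$ with one another. The outcomes are the signs of $m\binom{M^2}2$ linear forms in $Md$ parameters. By Lemma B.3, at most $Q=(mM^4)^{Md}$ sign patterns occur.

A pattern determines the order of the scores, and hence all beams. It also determines, for each $i$, a pair $(v_i,v_i')$ with $g_f(x_i,y_i)=\langle w_{v_i}-w_{v_i'},x_i\rangle$. Fix a pattern and put $c_{iv}=\mathbb I(v=v_i)-\mathbb I(v=v_i')$, so that $\sum_{i,v}c_{iv}^2\le2m$. By (4) and Cauchy–Schwarz, the set $H\subset\mathbb R^m$ of margin vectors with this pattern satisfies

$$
R(H)\le B_0\sum_v\mathbb E\Big\|\sum_i\epsilon_ic_{iv}x_i\Big\|\le B_0B_x\sum_v\Big(\sum_ic_{iv}^2\Big)^{1/2}\le B_0B_x\sqrt{2mM}.
$$

All margins are bounded in absolute value by $2B_0B_x$. The second bound of Lemma B.1 therefore gives

$$
m\,\hat{\mathcal R}_m(\mathcal G_{\mathcal F_{\rm lin}})\le B_0B_x\sqrt{2mM}\,\Big(1+2\sqrt{d\log(mM^4)}\Big).
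$$

The theorem follows from $M<2N$, $d\log(mM^4)\ge1$ and $N<\mathcal T$. ∎

### A.8 Proof of Theorem 8

The set $\mathcal B(x)$ does not depend on the ranker, so $\rho_f$ is stable with $\mathcal Y$ in place of $V$. Applying (5) and taking the supremum separately for each item gives

$$
\hat{\mathcal R}_m(\{\rho_f:f\in\mathcal F\})\le2N\,\hat{\mathcal R}_m(\Pi_1(\mathcal F)).
$$

The second inequality of Theorem 2 now bounds $\mathbb P_{\mathcal D}(\rho_f\le0)$. Finally, every event $E$ satisfies $\mathbb P_{\mathcal D'}(E)\le\mathbb P_{\mathcal D}(E)+\mathbb E_{\mathcal D}|1-P'/P|$. ∎

## B Auxiliary Lemmas

These lemmas are used only for Theorems 4, 5 and 7.

**Lemma B.1** (unions). *If $H_1,\dots,H_Q\subset\mathbb R^n$ have envelopes $b_1,\dots,b_Q$, then $R(\bigcup_jH_j)-\max_jR(H_j)$ is at most each of*

$$
\Big(\sum_j\|b_j\|^2\Big)^{1/2}\qquad\text{and}\qquad\max_j\|b_j\|\sqrt{2\log Q}.
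$$

*Proof.* The difference is at most $\mathbb E\max_jZ_j$, where $Z_j=\sup_{h\in H_j}\langle\epsilon,h\rangle-R(H_j)$. Flipping $\epsilon_p$ moves $Z_j$ by at most $2b_{jp}$. So $\mathbb EZ_j^2\le\|b_j\|^2$ and $\mathbb Ee^{tZ_j}\le e^{t^2\|b_j\|^2/2}$. By Jensen's inequality, $\mathbb E\max_jZ_j$ is at most $(\sum_j\mathbb EZ_j^2)^{1/2}$, which gives the first bound. It is also at most $t^{-1}\log\sum_j\mathbb Ee^{tZ_j}$, and optimizing over $t>0$ gives the second. ∎

**Lemma B.2** (layers). *Evaluate a network at $n$ inputs, and regard each unit as a vector in $\mathbb R^n$. Suppose that:*

- *every input coordinate lies in a symmetric set $H_0$ with envelope $b$;*
- *the activation at the $p$-th input is a fixed $c_\sigma$-Lipschitz function $\phi_p$ with $\phi_p(0)=0$, which is odd if $\sigma$ is;*
- *there are $\ell$ activation layers, and $\Gamma$ is $c_\sigma^\ell$ times the product of the row-sum bounds.*

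*Then all possible outputs lie in a symmetric set $H$ with envelope $\Gamma b$ and $R(H)\le\Gamma\big(R(H_0)+\tau\ell\|b\|\big)$.*

*Proof.* Suppose the current units lie in a symmetric set $H$ with envelope $b'$. A linear layer with row sums at most $\beta$ sends them into $\beta\operatorname{conv}H$. This multiplies both $R$ and the envelope by $\beta$.

An activation layer sends them into $\phi(H)\cup-\phi(H)$, which has envelope $c_\sigma b'$. By scalar contraction, each of the two sets has $R\le c_\sigma R(H)$. They coincide if $\sigma$ is odd. Otherwise Lemma B.1 adds at most $\sqrt2\,c_\sigma\|b'\|$. The claim follows by induction on the layers. ∎

**Lemma B.3** (classical count of sign patterns). *Any $q$ affine functions on $\mathbb R^k$ realize at most $(2q+1)^k$ patterns in $\{-,0,+\}^q$.*

*Proof.* Let $S(q,k)$ be the maximum, so that $S(0,k)=S(q,0)=1$. The points with a given pattern form a convex cell. A new nonconstant function splits a cell into at most three parts, and splits it only if the cell meets its zero hyperplane. By induction,

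$$
S(q,k)\le S(q-1,k)+2S(q-1,k-1)\le(2q-1)^{k-1}(2q+1)\le(2q+1)^k.\qquad∎
$$
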